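\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PX}{{\Pr}_{\X}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\textbf{On the number of hidden layers needed by fully connected deep
neural network regression estimates with smooth activation function}}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
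Standard results on deep neural networks (DNNs) in hierarchical regression
models use at least one hidden layer per level of the model. We show that for
the sigmoid activation function not a single one of these layers can be saved
in high dimensions. For every $\ell\ge2$ we consider models in $d$ variables
with $\ell$ levels and polynomial components. A least squares estimator with
$\ell$ hidden layers and $O(d)$ neurons per layer has $L_2$ error
$O(d^2\ln n/n)$ for every distribution of the covariates on a cube. In
contrast, for any given $\kappa$, a randomly chosen model of suitable degree and
a suitable covariate density, no network with fewer hidden layers, $d^\kappa$
neurons per layer and weights up to $\exp(d^\kappa)$ is essentially better than
the zero function. A polynomial loss of arbitrary order remains when the
smoothness constants of the model are bounded. As a consequence, sigmoid
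networks with $L+1$ hidden layers are superpolynomially more efficient than
those with $L$ hidden layers, for every $L$ and at constant accuracy. No
unproved hypothesis from complexity theory is used.

\section{Introduction}
A common explanation for the success of deep neural networks (DNNs) is that
their layers reflect a hierarchy in the data. Statistical theory supports one
half of this explanation: if the regression function is a composition of simple
functions, then a sufficiently deep network estimates it well. The other half
is the claim that a network with too few layers does not. This article proves
such a claim for every number of layers.

\subsection{Nonparametric regression}
Let $(\X,Y),(\X_1,Y_1),\dots,(\X_n,Y_n)$ be independent and identically
distributed with values in $[-1,1]^d\times[-1,1]$. From the last $n$ pairs we
want to recover the regression function $m(\x)=\E\{Y|\X=\x\}$. An estimator
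$m_n$ is judged by its $L_2$ error
\[
\int|m_n(\x)-m(\x)|^2\,\PX(d\x),
\]
see \cite{GKKW02} for background.

\subsection{Neural networks}
We use the sigmoid activation function $\sigma(t)=1/(1+\exp(-t))$. A fully
connected network with $L$ hidden layers and $r$ neurons per layer is a function
\begin{equation}\label{net}
f=c_0^{(L)}+\sum_{j=1}^r c_j^{(L)}f_j^{(L)},\qquad
f_i^{(s)}=\sigma\Big(c_{i,0}^{(s-1)}+\sum_j c_{i,j}^{(s-1)}f_j^{(s-1)}\Big),
\end{equation}
where $i\in\{1,\dots,r\}$, $s\in\{1,\dots,L\}$ and $f_j^{(0)}(\x)=x^{(j)}$ for
$j\in\{1,\dots,d\}$. Following \cite{La21}, we write $\F(L,r,\alpha)$ for the
set of these functions with all weights in $[-\alpha,\alpha]$. Weights may be
zero, so a lower bound on the approximation error of this class also applies to
sparse networks and to layers of unequal width.

\subsection{Least squares estimator}
With $T_\beta u=\max\{-\beta,\min\{u,\beta\}\}$, the truncated least squares
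estimator is
\begin{equation}\label{lse}
m_n=T_1\tilde m_n,\qquad
\tilde m_n=\arg\min_{f\in\F(L_n,r_n,\alpha_n)}\frac1n\sum_{i=1}^n|f(\X_i)-Y_i|^2 .
\end{equation}
The minimum exists by compactness. Our results hold for every measurable choice
of a minimizer.

\subsection{Curse of dimensionality}
For regression functions of smoothness $p$ the minimax rate is
$n^{-2p/(2p+d)}$ \cite{Sto82}, which is of little use for large $d$. Structural
assumptions lead to better rates. In \cite{HM07} the univariate rate was
obtained for nested sums of univariate functions,
\begin{equation}\label{hm}
m(\x)=g\Big(\sum_{j_1}g_{j_1}\Big(\sum_{j_2}g_{j_1,j_2}(\cdots)\Big)\Big).
\end{equation}
The hierarchical interaction models of \cite{KoKr17,BK19} and the composition
models of \cite{Sch20,KL21} admit components with several variables. The number
of nestings is called the level of the model.

\subsection{Related results for DNNs}
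Dimension-free rates in these models were proved for sparse networks in
\cite{BK19,Sch20} and for fully connected ReLU networks in \cite{KL21}, see also
\cite{NL26}. Our starting point is \cite{La21}, where such rates are shown for
the estimator based on $\F(L_n,r_n,n^{c})$. There $L_n$ is a constant multiple
of the level $\ell$. By \cite{LWWZ26}, a smooth activation function makes it
unnecessary to increase the depth with the smoothness. This raises the question
whether the depth has to increase with the level.

\subsection{Lower bounds for the depth}
Superpolynomial separations of one from two hidden layers are known for general
activation functions \cite{ES16,Da17}. In \cite{RT18} Taylor coefficients are
used to separate one hidden layer from deep networks when a polynomial is to be
approximated arbitrarily well. Counting oscillations \cite{Te16} separates
constant from growing depth, but gives only a fixed polynomial gap between two
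constant depths. For sigmoid circuits with three layers of gates and Boolean
inputs, \cite{LRWW26} proves a lower bound of order $d^{3/2}$, up to logarithms,
on the number of gates. Certain separations at larger depths would solve open
problems in circuit complexity \cite{VS20,VRPS21}.

An exponential depth hierarchy for ReLU networks was recently obtained in
\cite{Sa26}. Lower bounds for ReLU networks do not in general carry over to the
sigmoid, because a sigmoid network of fixed size multiplies with arbitrary
precision. To our knowledge, no superpolynomial separation at constant accuracy
between $L\ge2$ and $L+1$ hidden sigmoid layers has been available.

\subsection{Main result in this article}
We show that exactly $\ell$ hidden layers are needed for models \eqref{hm} of
level $\ell$ with polynomial components, if the network size is to be a fixed
polynomial in $d$. The lower bound holds at constant accuracy, for exponentially
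large weights and for most choices of the coefficients of the model.

The proof rests on a property of level sets. If a network has too few layers,
then a certain matrix of high-order derivatives of each of its level surfaces
has at most half of the full rank, whatever the weights are. For the graph of a
random model of level $\ell$ this matrix is far from all such matrices. We then
show that a level surface cannot stay close to this graph unless its derivatives
are somewhere close as well.

The algebraic part is adapted from the depth hierarchy theorem for algebraic
circuits of Limaye, Srinivasan and Tavenas \cite{LST21}, which builds on
\cite{NW97}. The relative rank, the groups of variables whose sizes have a badly
approximable logarithmic ratio, and the nested polynomial of full rank are their
ideas. Lemma~\ref{rank}~a) and Lemma~\ref{full} below are variants of their
results. Rational approximation of activation functions was used for lower
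bounds in \cite{SRK94}. Passing from a function to its zero set is familiar in
algebraic complexity \cite{Bu04}, and Lemma~\ref{surface} is an elementary
estimate in the spirit of \cite{Yo87}. What is new here is the passage from
exact algebraic computation to approximation by sigmoid networks with constant
$L_2$ error, without the loss of a layer, together with the extension to random
models and the statistical consequences.

\subsection{Notation and Outline}
We write $[K]=\{1,\dots,K\}$ and $\x=(\z,y)\in\R^{d-1}\times\R$, and we set
$T_\infty u=u$. Throughout, $\Z$ and $U$ are independent and uniformly
distributed on $(0,1)^{d-1}$ and $(-1,1)$, respectively. The degree of a
rational function is the larger of the degrees of numerator and denominator.
The $j$-th largest singular value of a matrix is $s_j(\cdot)$. By
$\mathcal N(\delta,\F)$ we denote the size of a smallest $\delta$-cover of $\F$
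in the supremum norm on $[-1,1]^d$.

Section~\ref{se2} states the statistical results. Section~\ref{se3} contains
the upper and lower bounds on the approximation error, and Section~\ref{se4}
derives the statistical results from them.

\section{Main result}\label{se2}
We consider the following special case of \eqref{hm}.

\begin{definition}\label{de1}
The class $\HH(\ell,d,K,A)$ of polynomial hierarchical models of level $\ell$
consists of all functions
\[
m=\theta_0+\sum_{j=1}^d\theta_jh_j^{(\ell)},\qquad
h_i^{(s)}=\Big(\theta^{(s)}_{i,0}+\sum_{j=1}^d\theta^{(s)}_{i,j}h_j^{(s-1)}\Big)^{e_{s,i}}
\quad(i\in[d],\ s\in[\ell]),
\]
where $h_j^{(0)}(\x)=x^{(j)}$, $e_{s,i}\in[K]$, and the absolute values of the
$d+1$ coefficients of each affine form sum to at most $A$. We call the
$h_i^{(s)}$ the units of level $s$.
\end{definition}

\begin{definition}\label{de2}
Let $P_\theta:\R^{d-1}\to\R$ be the function of Definition~\ref{de1} with $d-1$
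in place of $d$, all exponents equal to $K$ and coefficient vector $\theta$. The
random model of level $\ell$ and exponent $K$ is $P=P_\theta/2$, where the
entries of $\theta$ are independent and uniformly distributed on $[-1/d,1/d]$.
\end{definition}

Note that $|P|\le1/2$ on $[-1,1]^{d-1}$. Once $P$ has been drawn, it is regarded
as fixed.

\begin{theorem}\label{th1}
Let $\ell\ge2$ and $\kappa\ge1$. There are $K\in\N$ and $\nu,d_0,c_1,c_2>0$,
depending only on $\ell$ and $\kappa$, such that the following holds for all
$d\ge d_0$.

\smallskip\noindent
\textbf{a)} Let $m\in\HH(\ell,d,K,2d^\nu)$ and $n\ge d$. Then the estimator
\eqref{lse} with
\[
{\rm(i)}\ L_n=\ell,\qquad{\rm(ii)}\ r_n=(K+1)d,\qquad{\rm(iii)}\ \alpha_n=n^{c_1}
\]
satisfies, for every distribution of $\X$ on $[-1,1]^d$,
\[
\E\int|m_n(\x)-m(\x)|^2\,\PX(d\x)\le c_2\,\frac{d^2\ln n}{n}.
\]

\noindent
\textbf{b)} Let $P$ be the random model of level $\ell$ and exponent $K$, and set
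\[
\X=\big(\Z,\,P(\Z)+d^{-\nu}U\big),\qquad Y=U.
\]
Then $m\in\HH(\ell,d,K,2d^\nu)$ and $\int m(\x)^2\,\PX(d\x)=1/3$. With
probability at least $1-d^{-\kappa}$ over the choice of $P$, every
$f\in\F(L,r,\alpha)$ with
\begin{equation}\label{budget}
L<\ell,\qquad r\le d^\kappa,\qquad\alpha\le\exp(d^\kappa)
\end{equation}
satisfies, for all $\beta\in(0,\infty]$,
\[
\int|T_\beta f(\x)-m(\x)|^2\,\PX(d\x)\ge\frac13-d^{-\kappa}.
\]
\end{theorem}

\begin{remark}
Take $n=d^3$. With $\ell$ hidden layers the expected $L_2$ error is
$O(n^{-1/3}\ln n)$. With fewer hidden layers and up to $n^{\kappa/3}$ neurons per
layer it is asymptotically no smaller than that of the estimate $0$. Since b)
holds for all networks simultaneously, regularization, a different training
algorithm or a data-dependent architecture within \eqref{budget} does not help.
\end{remark}

In Theorem~\ref{th1}~b) the covariates lie close to a hypersurface and $m$ is
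steep across it. The next result needs no steepness. For $A=1$ all arguments in
Definition~\ref{de1} stay in $[-1,1]$, so the derivatives of all components are
bounded independently of $d$.

\begin{theorem}\label{th2}
In the setting of Theorem~\ref{th1} let $d^{3\nu}\le n\le\alpha_n\le\exp(d^\kappa)$,
let $L_n<\ell$ and let $r_n\in\N$ be arbitrary. Then there is a distribution of
$(\X,Y)$ with $m\in\HH(\ell,d,K,1)$ for which the estimator \eqref{lse} satisfies
\[
\E\int|m_n(\x)-m(\x)|^2\,\PX(d\x)\ge\frac{d^\kappa}{32\,n}.
\]
\end{theorem}

Compared with Theorem~\ref{th1}~a), the omission of one layer thus costs a
factor of order at least $d^{\kappa-2}/\ln n$, however the width is chosen.

\begin{remark}
Both theorems concern the dependence on the dimension. They make no claim about
the exponent of $n$ for a fixed model in fixed dimension. Moreover, $\nu$ grows
with $\kappa$. The networks in \eqref{budget} are therefore small compared with
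the inverse thickness $d^{\nu}$ of the support, which is why no lower bound for
Boolean circuits as in \cite{VS20,VRPS21} is needed.
\end{remark}

\section{Approximation of hierarchical models by DNNs}\label{se3}
The statistical results will follow from the next theorem. In this section all
constants depend only on $\ell$, and $c$ denotes such a constant whose value may
change from line to line.

\begin{theorem}\label{th3}
For every $\ell\ge2$ there is a constant $c_3$ with the following properties.

\smallskip\noindent
\textbf{a)} Let $K,A\ge2$, $\delta\in(0,1)$ and $m\in\HH(\ell,d,K,A)$. Then some
$f\in\F\big(\ell,(K+1)d,(A/\delta)^{K^{c_3}}\big)$ satisfies $|f-m|\le\delta$ on
$[-1,1]^d$.

\smallskip\noindent
\textbf{b)} Let $\kappa\ge1$. There are an integer $K\ge2$ and a number
$\nu\ge\kappa$, both at most $(2\kappa)^{c_3}$, such that the following holds for
all $d\ge\exp((2\kappa)^{c_3})$ and $\epsilon=d^{-\nu}$. With probability at least
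$1-d^{-\kappa}$ the random model $P$ of level $\ell$ and exponent $K$ is such that
every $f\in\F(L,r,\alpha)$ with \eqref{budget} satisfies
\begin{align}
\E\big|T_\beta f(\Z,P(\Z)+\epsilon U)-U\big|^2&\ge\tfrac13-d^{-\kappa}
&&\text{for all }\beta\in(0,\infty],\label{low1}\\
\Pr\big\{|f(\Z,y)-P(\Z)|\ge\epsilon/2\big\}&\ge\tfrac34
&&\text{for all }y\in(-1,1).\label{low2}
\end{align}
\end{theorem}

\begin{corollary}\label{co1}
For every $L\ge1$ there are $c_4,c_5>0$ such that for all large $d$ there are a
density of $\X$ on $[-1,1]^d$ and a network
$f^*\in\F\big(L+1,\lceil2d\ln d\rceil,\exp((\ln d)^{c_4})\big)$ with
$|f^*(\X)|\le2$ almost surely and
\[
\E|f(\X)-f^*(\X)|^2\ge\tfrac14\quad\text{for all }f\in\F(L,r,e^{d})
\text{ with }r\le\exp\big((\ln d)^{1+c_5}\big).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th3}~b) with $\ell=L+1$ and $\kappa=(\ln d)^{1/c_3}/2$, so that
$K,\nu\le\ln d$, and let $\X=(\Z,P(\Z)+\epsilon U)$. The function
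$(y-P(\z))/\epsilon$ belongs to $\HH(\ell,d,K,2d^\nu)$ and equals $U$ at $\X$. Let
$f^*$ be its approximation from a) with $\delta=1/d$. The assertion follows from
\eqref{low1} and the triangle inequality.
\end{proof}

The proof of Theorem~\ref{th3} needs several auxiliary results.

\subsection{Two properties of the sigmoid}
On the strip $|\operatorname{Im}t|\le\pi/2$ we have $\operatorname{Re}e^{-t}\ge0$.
Hence $\sigma$ is holomorphic and bounded by $1$ there. Our first lemma is a
quantitative form of a classical construction, cf.\ \cite{Pi99}.

\begin{lemma}\label{mono}
Let $e\in[K]$, $R\ge1$ and $h\in(0,1/K]$. Then
\[
\psi_e(t)=\frac{1}{h^e\sigma^{(e)}(\ln2)}\sum_{j=0}^e(-1)^{e-j}\binom ej\sigma(\ln2+jht)
\]
has outer coefficients bounded by $3(6/h)^K$, and
$|\psi_e(t)-t^e|\le K(K+1)!\,(3R)^{K+1}h$ for $|t|\le R$.
\end{lemma}

\begin{proof}
By induction $\sigma^{(e)}(t)=v\,p_e(v)/(1+v)^{e+1}$ with $v=\exp(t)$, where $p_e$
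is a polynomial with integer coefficients and $p_e(0)=1$. So $p_e(2)$ is odd and
$|\sigma^{(e)}(\ln2)|\ge3^{-e-1}$. The mean value theorem for finite differences
gives $\psi_e(t)=t^e\sigma^{(e)}(\xi)/\sigma^{(e)}(\ln2)$ with $|\xi-\ln2|\le eh|t|$.
Finally $|\sigma^{(e+1)}|\le(e+1)!$ on $\R$ by Cauchy's estimate.
\end{proof}

\begin{lemma}\label{rational}
For $R\ge2$ and $\delta\in(0,1/2)$ there is a rational function $\tilde\sigma$ of
degree at most $c(\ln(R/\delta))^4$ whose denominator has no zero in $[-R,R]$ and
which satisfies $|\tilde\sigma-\sigma|\le\delta$ on $[-R,R]$.
\end{lemma}

\begin{proof}
Let $\beta=\ln(4/\delta)$, so that $|\sigma(t)-\sigma(T_\beta t)|\le\delta/4$. By
Newman's theorem \cite{Ne64}, for $j\ge5$ the function $|t|$ is approximated on
$[-1,1]$ within $3\exp(-\sqrt j)$ by a rational function of degree at most $j$. As
$T_\beta t=(|t+\beta|-|t-\beta|)/2$, there is a rational $\psi$ of degree at most
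$c(\ln(R/\delta))^2$ with $|\psi-T_\beta|\le\delta/4$ on $[-R,R]$.

A function which is holomorphic and bounded by $1$ in the Bernstein ellipse with
parameter $\varrho$ of an interval is approximated on this interval within
$2\varrho^{-j}/(\varrho-1)$ by a polynomial of degree $j$
\cite[Theorem~8.2]{Tr13}. For $\sigma$ on $[-\beta-1,\beta+1]$ we may take
$\varrho=1+1/(\beta+1)$. This gives a polynomial $p$ of degree at most $c\beta^2$
with error $\delta/2$. Let $\tilde\sigma$ be $p\circ\psi$ in lowest terms.
\end{proof}

\subsection{Choice of the parameters}\label{par}
Fix $\ell\ge2$ and $\kappa\ge1$. Let $\phi=(1+\sqrt5)/2$, and let
$F_{-1}=1$, $F_0=0$, $F_1=1,\dots$ be the Fibonacci numbers. We have
$F_j\le\phi^{j-1}$ for $j\ge0$ and $F_j\ge\phi^{j-2}$ for $j\ge1$. Let $k$ be the
smallest integer with $\phi^{k-2}\ge48\kappa\ell$, and set
\begin{gather*}
\tau=(2^\ell-1)k,\qquad a=F_\tau,\qquad b=F_{\tau-1},\qquad K=a+b,\qquad
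\omega=\phi^{\tau+k},\\
B=(K+1)^{K+1},\qquad G=2(2K)^\ell,\qquad\nu=16\kappa G,\\
q=\lfloor d^{1/(2\omega)}\rfloor,\qquad M=q^{ab},\qquad\eta=d^{-\kappa}/8,\qquad
\epsilon=d^{-\nu}.
\end{gather*}
Then $K\ge48\kappa\ell$, $G\ge8K^2$, and $K,\omega,\nu,\ln B\le(2\kappa)^c$. For
$c_3$ large enough, $d\ge\exp((2\kappa)^{c_3})$ therefore implies that $d$ exceeds
any prescribed constant, that $\nu\ln d\le d$, and that $q\ge B^\ell$. The last
inequality gives
\begin{equation}\label{sizes}
K2^Kq^\omega<d\le q^{4\omega},\qquad32K^2\le K^{\ell K}\le d,\qquad M\le d^K .
\end{equation}

Set $w_i=a$ for $1\le i\le b$ and $w_i=-b$ for $b<i\le K$. For $S\subseteq[K]$ let
$w(S)=\sum_{i\in S}w_i$. Then $w([K])=0$, and for nonempty $S$
\begin{equation}\label{dioph}
|w(S)|\ge1\ \text{ if }S\ne[K],\qquad\quad
|w(S)|\ge\frac{a}{3|S|}\ \text{ if }|S|\le\frac a2 .
\end{equation}
To see this, write $w(S)=ia-jb$ with $i\le b$, $j\le a$ and $i+j=|S|$. The first
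claim holds because $a$ and $b$ are coprime. For the second we use
\[
a^2(j^2-ij-i^2)=j^2(a^2-ab-b^2)-w(S)(aj+bj+ai).
\]
Here $j^2-ij-i^2$ is a nonzero integer since $\phi$ is irrational, and
$|a^2-ab-b^2|=1$ by Cassini's identity. Thus $a^2\le a^2/4+2a|S||w(S)|$.

Since $a\le\omega$, by \eqref{sizes} there are disjoint sets
$J_1,\dots,J_K\subseteq[d-1]$ with $|J_i|=q^{|w_i|}$. For nonempty $S\subseteq[K]$,
an \emph{$S$-array} is a real array $C$ indexed by $\prod_{i\in S}J_i$. We regard
it as a matrix, with the indices belonging to $w_i>0$ as row index and the
remaining ones as column index. Its relative rank is
\[
\rho(C)=\operatorname{rank}(C)\cdot q^{-\sum_{i\in S}|w_i|/2}.
\]
The function $\rho$ is subadditive. For arrays on disjoint sets we have
$\rho(C\otimes C')=\rho(C)\rho(C')$. The rank is at most the number of rows and at
most the number of columns, so
\begin{equation}\label{imb}
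\rho(C)\le q^{-|w(S)|/2}\le1 .
\end{equation}
A $[K]$-array is an $M\times M$ matrix with $\rho=\operatorname{rank}/M$. For a
smooth function $h$ of $\z$ or of $(\z,y)$ we define the $S$-array
\[
D^Sh=\Big(\Big(\prod_{i\in S}\frac{\partial}{\partial z^{(j_i)}}\Big)h\Big)_{j_i\in J_i,\ i\in S}.
\]

\subsection{Level surfaces of networks with too few layers}

\begin{lemma}\label{rank}
Let $f$ be of the form \eqref{net} with $L<\ell$, $r\le d^\kappa$ and arbitrary
weights. The activation function may be any function which is infinitely
differentiable near the arguments it receives at the input $\x_0=(\z_0,y_0)$.

\smallskip\noindent
\textbf{a)} We have $\rho(D^{[K]}f(\x_0))\le1/4$.

\smallskip\noindent
\textbf{b)} If $\partial_yf(\x_0)\neq0$ and $g$ is the local solution of
$f(\z,g(\z))=f(\x_0)$ with $g(\z_0)=y_0$, then $\rho(D^{[K]}g(\z_0))\le1/2$.
\end{lemma}

\begin{proof}
\textbf{a)} Set $A_s=2\phi^{2k(2^s-1)}$ and $\gamma=a\phi^{2k}/6$. Then
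$A_s=\phi^{2k}A_{s-1}^2/2$, and
\[
A_{\ell-1}=2\phi^{\tau-k}\le a/2,\qquad\gamma\ge\omega\phi^{k-2}/6\ge8\kappa\ell\omega .
\]
We show by induction on $s\le L$ that every affine combination $h$ of the
functions $f_j^{(s)}$ satisfies
\begin{equation}\label{ind}
\rho(D^Sh(\x_0))\le(rB)^sq^{-\gamma/2}\qquad\text{whenever }|S|\ge A_s .
\end{equation}
For $s=0$ the function $h$ is affine and $|S|\ge2$, so $D^Sh=0$.

Let $s\ge1$. By the chain rule, a neuron with activation function $\psi$ and
argument $u$ satisfies
\[
D^S(\psi\circ u)=\sum_{\pi}\psi^{(|\pi|)}(u)\bigotimes_{S'\in\pi}D^{S'}u,
\]
where $\pi$ runs over the at most $B$ partitions of $S$. Hence $D^Sh(\x_0)$ is a
linear combination of at most $rB$ such tensor products. If some $S'\in\pi$ has
$|S'|\ge A_{s-1}$, the product has relative rank at most
$(rB)^{s-1}q^{-\gamma/2}$ by the induction hypothesis and \eqref{imb}. Otherwise
$\pi$ has at least $A_s/A_{s-1}$ parts, and \eqref{dioph} gives
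\[
\sum_{S'\in\pi}|w(S')|\ge\frac{A_s}{A_{s-1}}\cdot\frac{a}{3A_{s-1}}=\gamma .
\]
By \eqref{imb} the product then has relative rank at most $q^{-\gamma/2}$. This
proves \eqref{ind}. Since $K\ge A_L$ and $r\le q^{4\kappa\omega}$, we get
\[
\rho(D^{[K]}f(\x_0))\le B^{\ell-1}q^{4\kappa\omega(\ell-1)-4\kappa\omega\ell}
\le B^{\ell-1}/q\le1/4 .
\]

\textbf{b)} We apply $D^{[K]}$ to the identity $f(\z,g(\z))=f(\x_0)$ and obtain
\[
0=\sum_{S_0\subseteq[K]}\ \sum_{\pi\text{ partition of }[K]\setminus S_0}
\big(D^{S_0}\partial_y^{|\pi|}f\big)\otimes\bigotimes_{S\in\pi}D^Sg,
\]
where $D^\emptyset$ is the identity. The terms correspond to the partitions of a
set with $K+1$ elements, so there are at most $B$ of them. One term is $D^{[K]}f$
and one is $\partial_yf\cdot D^{[K]}g$. Every other term is the tensor product of
an $S$-array and a $([K]\setminus S)$-array with $\emptyset\ne S\ne[K]$. By
\eqref{dioph} and \eqref{imb} its relative rank is at most $1/q$. Therefore
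$\rho(D^{[K]}g(\z_0))\le1/4+B/q\le1/2$.
\end{proof}

\subsection{Derivatives of models of level $\ell$}

\begin{lemma}\label{full}
There is a coefficient vector $\theta^*$ with entries in $[-d,d]$ such that
$M\cdot D^{[K]}P_{\theta^*}$ is a constant permutation matrix.
\end{lemma}

\begin{proof}
\textit{Step 1: A tree.} The numbers $v_t=(-1)^tF_{\tau-t}$, $0\le t\le\tau$, obey
the Fibonacci recursion, with $v_0=a$, $v_1=-b$ and $v_\tau=0$. Every sequence with
this recursion satisfies
\begin{equation}\label{fib}
v_{t+j}=F_{j-1}v_t+F_jv_{t+1}.
\end{equation}
Let $t_s=(2^s-1)k$. We build a tree whose nodes of height $s$ have type $t_s$ or
$t_s+1$. The root has height $\ell$ and type $t_\ell=\tau$. A node of height $s+1$
and type $t_s+j$ gets $F_{j-1}$ children of type $t_s$ and $F_j$ children of type
$t_s+1$, all of height $s$. Here $k\le j\le t_s+k+1$.

By induction and \eqref{fib} for the sequences $(F_{t-1})$ and $(F_t)$, a node of
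type $t$ lies above $F_{t-1}$ leaves of type $0$ and $F_t$ leaves of type $1$. We
can therefore identify the leaves with $[K]$ such that type $0$ means $w_i=a$ and
type $1$ means $w_i=-b$. For a node $u$ let $w(u)$ be the sum of the $w_i$ over
its leaves. If $u$ has type $t$, then $w(u)=v_t$. Every inner node $u$ thus
satisfies
\begin{equation}\label{cost}
\sum_{u'\text{ child of }u}|w(u')|=F_{j-1}F_{\tau-t_s}+F_jF_{\tau-t_s-1}
\le2\phi^{j+\tau-t_s-3}\le2\phi^{\tau+k-2}\le\omega .
\end{equation}

\textit{Step 2: A polynomial.} Attach to leaf $i$ exactly $|w_i|$ half-edges,
which carry the sign of $w_i$. Go through the inner nodes in order of increasing
height. At $u$, join free positive half-edges below $u$ to free negative ones
below $u$ until only one sign is left, and let $I_u$ be the set of edges so
created. Then $|w(u)|$ half-edges below $u$ remain free. As $w([K])=0$, we end
with a bipartite multigraph on $[K]$ with $ab$ edges.

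Let $\partial u$ be the set of edges with exactly one end below $u$. The set
$\partial u\cup I_u$ is the union of the sets $\partial u'$ of the children of $u$.
By \eqref{cost} it has at most $\omega$ elements.

For a leaf $i$ identify $J_i$ with the set $[q]^{\partial i}$ of labelings of its
edges, and let $Q_{i,\lambda}$ be the variable with index $\lambda\in J_i$. For an
inner node $u$ and $\lambda\in[q]^{\partial u}$ set
\begin{equation}\label{rec}
Q_{u,\lambda}=q^{-|I_u|}\sum_{\lambda'\in[q]^{I_u}}\
\prod_{u'\text{ child of }u}Q_{u',(\lambda,\lambda')|_{\partial u'}} .
\end{equation}
At the root this gives
$Q=M^{-1}\sum_\lambda\prod_{i=1}^KQ_{i,\lambda|_{\partial i}}$, where $\lambda$ runs
over the labelings of all edges. Each edge has one positive and one negative end.
So a row index of $D^{[K]}Q$ is a labeling of all edges, and the same is true of a
column index. The entry is $1/M$ if the two labelings agree and $0$ otherwise.

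\textit{Step 3: Representation as a model.} Pad each product in \eqref{rec} with
ones to exactly $K$ factors and use
\[
\xi_1\cdots\xi_K=\frac1{2^KK!}\sum_{\varsigma\in\{-1,1\}^K}
\varsigma_1\cdots\varsigma_K\,(\varsigma_1\xi_1+\dots+\varsigma_K\xi_K)^K .
\]
The $K$-th powers arising at height $s$ serve as the units of level $s$. There
are at most $K$ nodes of this height, so at most $Kq^\omega2^K<d$ units are needed.
All coefficients are at most $K\le d$ in absolute value. Hence $Q=P_{\theta^*}$ for
an admissible $\theta^*$.
\end{proof}

\begin{lemma}\label{random}
Let $j_0=\lfloor M/2\rfloor+1$. With probability at least $1-\eta$ the random model
$P$ is such that
\begin{equation}\label{good}
s_{j_0}\big(D^{[K]}P(\z)\big)\ge\tfrac12\,d^{-15\kappa G}
\end{equation}
for all $\z\in(0,1)^{d-1}$ outside a set of Lebesgue measure at most $\eta$.
\end{lemma}

\begin{proof}
As a polynomial in $(\theta,\z)$, the function $P_\theta(\z)$ has $N\le\ell d^2$
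variables and degree at most $G$. So $\Delta(\theta,\z)=\det D^{[K]}P_\theta(\z)$ has
degree at most $GM$. Let $V$ be the box in which the entries of $\theta$ range over
$[-1/d,1/d]$ and those of $\z$ over $[0,1]$. By Lemma~\ref{full} we have
$|\Delta(\theta^*,\z)|=M^{-M}$, and $(t\theta^*,\z)\in V$ for $|t|\le d^{-2}$.
Chebyshev's bound on the growth of a polynomial in $t$ outside an interval yields
\[
\sup_V|\Delta|\ge M^{-M}(2d^2)^{-GM}.
\]

The Brudnyi--Ganzburg inequality \cite{BG73} states that
\[
\sup_V|p|\le\big(4N\operatorname{vol}(V)/\operatorname{vol}(V')\big)^{\deg p}\sup_{V'}|p|
\]
for every polynomial $p$, convex body $V\subseteq\R^N$ and measurable
$V'\subseteq V$ of positive volume. Outside a subset of $V$ of relative volume at
most $\eta^2$ we therefore have
\[
|\Delta|^{1/M}\ge\frac1M\Big(\frac{\eta^2}{8Nd^2}\Big)^G\ge\frac{d^{-7\kappa G}}{M}.
\]

On $V$, the polynomial $P_\theta$ has degree at most $K^\ell$ in $\z$, and the
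absolute values of its coefficients sum to at most $1$. So the entries of
$D^{[K]}P_\theta(\z)$ are bounded by $K^{\ell K}\le d$, and its singular values by
$Md$. If $s_{j_0}\le1$, then $|\Delta|\le(Md)^{M/2}s_{j_0}^{M/2}$. Outside the
exceptional subset it follows in any case that
\[
s_{j_0}\big(D^{[K]}P_\theta(\z)\big)\ge M^{-3}d^{-1-14\kappa G}\ge d^{-15\kappa G}.
\]
Fubini's theorem and Markov's inequality complete the proof.
\end{proof}

\subsection{Derivatives of algebraic hypersurfaces}

\begin{lemma}\label{surface}
Let $p(\z,u)$ be a real polynomial of degree at most $D\ge1$, let
\[
\Sigma=\{(\z,u)\in(0,1)^{d-1}\times(-1,1):\ p(\z,u)=0,\ \partial_up(\z,u)\ne0\},
\]
and set $\Lambda=4K^2D^2d^K/\eta$. For all $\z$ outside a set of Lebesgue measure at
most $\eta$ the following holds. Whenever $(\z,u)\in\Sigma$, the function $g$ whose
graph is $\Sigma$ near this point has all partial derivatives of order $K$ at $\z$
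bounded in absolute value by $\Lambda^K$.
\end{lemma}

\begin{proof}
For $A\subseteq\Sigma$ let $\mu(A)=\int\#\{u:(\z,u)\in A\}\,d\z$. For a sequence $I$
of $j$ indices from $[d-1]$ let $g_I:\Sigma\to\R$ be the corresponding partial
derivative of the local solution, with $g_\emptyset=u$. Write $p_u=\partial_up$. On
$\Sigma$, differentiation with respect to $z^{(i)}$ is given by the operator
$\partial_i-(\partial_ip/p_u)\partial_u$. By induction
\[
g_I=p_I/p_u^{2j}\quad\text{with a polynomial $p_I$ of degree at most }1+2jD .
\]

Let $j<K$ and $i\in[d-1]$, and fix all coordinates except $(z^{(i)},u)$. A point of
$\Sigma$ in this plane with $g_I=t$ and $g_{(I,i)}\neq0$ solves
$p=p_I-tp_u^{2j}=0$. The Jacobian of this system at the point is
$\pm p_u^{2j+1}g_{(I,i)}\ne0$. By B\'ezout's theorem there are at most $2KD^2$ such
points for each $t$. We substitute $t=g_I$ along the branches of $\Sigma$ in the
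plane and integrate over the fixed coordinates. This gives
\[
\int_{\{|g_I|\le\Lambda^j\}}|g_{(I,i)}|\,d\mu\le2\Lambda^j\cdot2KD^2 ,
\]
and hence
\[
\mu\big\{|g_I|\le\Lambda^j,\ |g_{(I,i)}|>\Lambda^{j+1}\big\}\le4KD^2/\Lambda .
\]
There are at most $Kd^K$ pairs $(I,i)$. The union of these sets thus has
$\mu$-measure at most $\eta$, and its projection has Lebesgue measure at most
$\eta$. Outside the union, $|g_\emptyset|\le1$ implies $|g_I|\le\Lambda^j$ for all
$I$ of length $j\le K$.
\end{proof}

\subsection{Proof of Theorem~\ref{th3}}
There are four steps. The first one proves a), the others prove b).

\medskip\noindent
\textit{Step 1: Networks with $\ell$ hidden layers.} Let $R=A^{K^\ell}$. On
$[-1,1]^d$ the arguments of all units of $m$ are bounded by
$A^{1+K+\dots+K^{\ell-1}}\le R-1$. Set $\Gamma=2AKR^K$ and
$\zeta=\delta\Gamma^{-\ell}$. Replace each power $t^e$ in $m$ by $\psi_e(t)$ from
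Lemma~\ref{mono}, with $h=\zeta/(K(K+1)!(3R)^{K+1})$. After merging consecutive
affine maps we obtain a network with $\ell$ hidden layers, $(K+1)d$ neurons per
layer and weights bounded by $3A(6/h)^K\le(A/\delta)^{K^{c_3}}$.

Let $\delta_s$ be the largest error of a unit of level $s$, with $\delta_0=0$. As
long as $A\delta_{s-1}\le1$, the perturbed arguments stay in $[-R,R]$ and
$\delta_s\le\zeta+KR^KA\delta_{s-1}$. By induction $\delta_s\le\Gamma^{s-1}\zeta$. The
error of the output is at most $A\delta_\ell\le\delta$.

\medskip\noindent
\textit{Step 2: Passing to a rational network.} From now on we use the parameters
of Section~\ref{par} and fix $P$ with the property in Lemma~\ref{random}. Let
$f\in\F(L,r,\alpha)$ satisfy \eqref{budget}. Apply Lemma~\ref{rational} with
$R=3d^\kappa\exp(d^\kappa)$ and $\delta=\epsilon/(2\ell R^\ell)$. Since
$\ln(1/\epsilon)\le d$, the degree of $\tilde\sigma$ is at most
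$cd^{4\kappa}\le d^{5\kappa}$.

Let $\tilde f$ be the network with the weights of $f$ and the activation function
$\tilde\sigma$. On $[-1,1]^d$, by induction over the layers, its neurons have
arguments in $[-R,R]$ and values in $[-2,2]$. As $\sigma$ is $1$-Lipschitz, each
layer multiplies the error by at most $R$ and adds at most $\delta$. Hence
\begin{equation}\label{close}
|f-\tilde f|\le\ell R^\ell\delta=\epsilon/2\quad\text{on }[-1,1]^d .
\end{equation}
Applying $\tilde\sigma$ and bringing the $r$ neurons of a layer to a common
denominator multiplies the degree by at most $d^{6\kappa}$. So $\tilde f=p_1/p_2$,
where $p_1$ and $p_2$ are polynomials of degree at most $d^{6\kappa(\ell-1)}$ and
$p_2$ has no zero in $[-1,1]^d$.

\medskip\noindent
\textit{Step 3: Surfaces close to the graph of $P$.} We claim the following.

\begin{quote}
$(\ast)$ Let $p(\z,u)$ have degree at most $d^{6\kappa\ell}$, and let $\Sigma$ be as
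in Lemma~\ref{surface}. Suppose that at every point of $\Sigma$ the local solution
$g$ satisfies $\rho(D^{[K]}(P+\epsilon g))\le1/2$. Then the projection of $\Sigma$
to $(0,1)^{d-1}$ has Lebesgue measure at most $2\eta$.
\end{quote}

Otherwise some $\z$ in the projection avoids the exceptional sets of both
Lemma~\ref{random} and Lemma~\ref{surface}. By \eqref{sizes} and
$K\ge48\kappa\ell$ we have $\Lambda\le d^{1+12\kappa\ell+K+\kappa}\le d^{2K}$. The
spectral norm of $\epsilon D^{[K]}g(\z)$ is therefore at most
\[
\epsilon M\Lambda^K\le d^{-16\kappa G+3K^2}<\tfrac12\,d^{-15\kappa G}.
\]
By \eqref{good}, the matrix $D^{[K]}(P+\epsilon g)(\z)$ has rank at least
$j_0>M/2$. This contradiction proves $(\ast)$.

\medskip\noindent
\textit{Step 4: Approximation error.} Set $H(\z,u)=\tilde f(\z,P(\z)+\epsilon u)$.
For $t\in\R$ let $\Pi_t$ be the set of all $\z\in(0,1)^{d-1}$ for which some
$u\in(-1,1)$ satisfies $H(\z,u)=t$ and $\partial_uH(\z,u)\ne0$. Then $\Pi_t$ is the
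projection of the set $\Sigma$ belonging to
\[
p(\z,u)=(p_1-tp_2)(\z,P(\z)+\epsilon u),
\]
which has degree at most $K^\ell d^{6\kappa(\ell-1)}\le d^{6\kappa\ell}$. For a local
solution $g$, the graph of $P+\epsilon g$ is a level surface of $\tilde f$, and
$\partial_y\tilde f=\partial_uH/\epsilon\neq0$ on it. Lemma~\ref{rank}~b) and
$(\ast)$ show that $\Pr\{\Z\in\Pi_t\}\le2\eta$ for every $t$.

Since $|U|\le1$, truncation at level $1$ does not increase the error in
\eqref{low1}. So we may assume $\beta\le1$. Let $o(\z)$ be the length of the
interval $\{T_\beta H(\z,u):|u|<1\}$. By Sard's theorem almost every $t$ in this
interval is a regular value attained by $H(\z,\cdot)$, and then $\z\in\Pi_t$. Hence
\[
\E\,o(\Z)\le\int_{-1}^1\Pr\{\Z\in\Pi_t\}\,dt\le4\eta .
\]
Let $W(\z,u)=T_\beta f(\z,P(\z)+\epsilon u)$. By \eqref{close} we have
$|W(\z,u)-W(\z,0)|\le o(\z)+\epsilon$. Using $\E U=0$, $\E|U|=1/2$ and
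$\epsilon\le\eta$ we obtain
\[
\E|W(\Z,U)-U|^2\ge\E U^2-2\,\E\big\{(W(\Z,U)-W(\Z,0))U\big\}\ge\tfrac13-5\eta .
\]
This proves \eqref{low1}.

For \eqref{low2} fix $y$ and take $p(\z,u)=p_1(\z,y)-p_2(\z,y)(P(\z)+\epsilon u)$. Now
$\partial_up\ne0$ everywhere on the cube, the projection of $\Sigma$ is
$\{\z:|\tilde f(\z,y)-P(\z)|<\epsilon\}$, and $P+\epsilon g=\tilde f(\cdot,y)$. By
Lemma~\ref{rank}~a) and $(\ast)$ this set has measure at most $2\eta\le1/4$.
Together with \eqref{close} this gives \eqref{low2}.\qed

\section{Proof of the main result}\label{se4}

\subsection{An auxiliary result from empirical process theory}
The following bound is standard, cf.\ \cite[Chapter~11]{GKKW02}. We include the
argument because the constants must not depend on $d$.

\begin{lemma}\label{oracle}
With $\F=\F(L_n,r_n,\alpha_n)$, the estimator \eqref{lse} satisfies
\[
\E\int|m_n-m|^2\,d\PX\le\frac{64\ln\mathcal N(1/n,\F)+12}{n}
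+2\inf_{f\in\F}\int|f-m|^2\,d\PX .
\]
\end{lemma}

\begin{proof}
Let $V_g=|g(\X)-Y|^2-|m(\X)-Y|^2$, let $\bar V_g$ be its sample mean, and let
$\mu_g=\E V_g=\int|g-m|^2\,d\PX$. If $|g|\le1$, then $|V_g|\le4$ and
$\E V_g^2\le16\mu_g$. From $\exp(t)\le1+t+t^2$ for $|t|\le1$ we get
$\E\exp((\mu_g/2-V_g)/32)\le1$. Let $g$ range over the truncations by $T_1$ of the
elements of a smallest $(1/n)$-cover. Jensen's inequality gives
\[
\E\max_g(\mu_g/2-\bar V_g)\le32\ln\mathcal N(1/n,\F)/n .
\]
Replacing $m_n$ by the nearest $g$ changes $\mu_g/2-\bar V_g$ by at most $6/n$.
Finally, $\bar V_{m_n}\le\bar V_{\tilde m_n}\le\bar V_f$ for every $f\in\F$, and
$\E\bar V_f=\mu_f$.
\end{proof}

\subsection{A bound on the covering number}

\begin{lemma}\label{cover}
For $r\ge d$ and $\alpha\ge1$,
\[
\ln\mathcal N(1/n,\F(L,r,\alpha))\le
(L+1)(r+1)^2\ln\big(3n(L+1)((r+1)\alpha)^{L+2}\big).
\]
\end{lemma}

\begin{proof}
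We argue as in \cite{La21}. Change every weight by at most $\delta$. An error
$\delta'$ in one layer becomes an error of at most $r\alpha\delta'+(r+1)\delta$ in
the next. So the output changes on $[-1,1]^d$ by at most
$(L+1)((r+1)\alpha)^{L+1}\delta$. Choose $\delta$ such that this equals $1/n$, and
place each of the at most $(L+1)(r+1)^2$ weights on a grid of mesh $\delta$ in
$[-\alpha,\alpha]$.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}
Take $K$ and $\nu$ from Theorem~\ref{th3}~b), and let $d_0\ge\exp((2\kappa)^{c_3})$ be
sufficiently large.

For a) we apply Theorem~\ref{th3}~a) with $A=2d^\nu$ and $\delta=1/n$. Since
$n\ge d$, the weights are bounded by $n^{c_1}$ with $c_1=(\nu+2)K^{c_3}$. Thus the
infimum in Lemma~\ref{oracle} is at most $n^{-2}$. By Lemma~\ref{cover} the first
term there is at most a constant times $d^2\ln n/n$.

In b) we have $\X\in[-1,1]^d$ and $Y=m(\X)$ with $m(\z,y)=d^\nu(y-P(\z))$. The model
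$P$ uses $d-1$ units per level, and one further unit with exponent $1$ passes $y$
on. Hence $m\in\HH(\ell,d,K,2d^\nu)$, and $\int m^2\,d\PX=\E U^2=1/3$. The lower bound
is \eqref{low1}.\qed

\subsection{Proof of Theorem~\ref{th2}}
First let $r_n\le d^\kappa$. Choose $P$ such that \eqref{low2} holds, let $\X$ be
uniformly distributed on $(0,1)^d$, and let $Y=m(\X)$ with $m(\z,y)=P(\z)$. Then
$m\in\HH(\ell,d,K,1)$. As $|P|\le1/2$, the inequality $|f-P|\ge\epsilon/2$ implies
$|T_1f-P|\ge\epsilon/2$. So the $L_2$ error of $m_n$ is at least
$3d^{-2\nu}/16\ge d^\kappa/(32n)$, because $n\ge d^{3\nu}$ and $\nu\ge\kappa$.

Now let $r_n>d^\kappa$, and set $J=\lfloor d^\kappa\rfloor\le\sqrt n$. Let $\X$ be
uniformly distributed on the points $\x_j=(j/J,0,\dots,0)$, $j\in[J]$, and let $Y$
be an independent uniform sign. Then $m=0\in\HH(\ell,d,K,1)$. Let $n_j$ be the
number of observations at $\x_j$ and $\bar Y_j$ the mean of their responses. We set
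$\bar Y_j=0$ if $n_j=0$ or $j=0$.

Consider the network with first-layer neurons
$\sigma(\alpha_n(x^{(1)}-(j-1/2)/J))$, $j\in[J]$. Each further layer applies
$t\mapsto\sigma(\alpha_n(t-1/2))$ to each of them, and the output weights are
$\bar Y_j-\bar Y_{j-1}$. Since $\alpha_n\ge n\ge d_0$, its value at $\x_j$ differs from
$\bar Y_j$ by at most $2J\exp(-n/(4J))\le n^{-2}$. Up to a term not depending on
$f$, the empirical risk of $f$ is $n^{-1}\sum_jn_j|f(\x_j)-\bar Y_j|^2$. Comparison
with the network just constructed shows that
$|m_n(\x_j)-\bar Y_j|^2\le n^{-3}$ whenever $n_j>0$. In all cases, therefore,
$m_n(\x_j)^2\ge\bar Y_j^2/2-n^{-3}$. By the Cauchy--Schwarz inequality,
\[
\E\bar Y_j^2=\E\big\{n_j^{-1}1_{\{n_j>0\}}\big\}
\ge\frac{\Pr\{n_j>0\}^2}{\E n_j}\ge\frac{J}{4n}.
\]
The expected $L_2$ error is thus at least $J/(8n)-n^{-3}\ge d^\kappa/(32n)$.\qed

\begin{thebibliography}{99}
\bibitem{BK19} Bauer, B., and Kohler, M. On deep learning as a remedy for the
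curse of dimensionality in nonparametric regression. \emph{Ann. Statist. 47}
(2019), 2261--2285.
\bibitem{BG73} Brudnyi, Yu.~A., and Ganzburg, M.~I. On an extremal problem for
polynomials in $n$ variables. \emph{Math. USSR Izv. 7} (1973), 345--356.
\bibitem{Bu04} B\"urgisser, P. The complexity of factors of multivariate
polynomials. \emph{Found. Comput. Math. 4} (2004), 369--396.
\bibitem{Da17} Daniely, A. Depth separation for neural networks. In \emph{COLT}
(2017).
\bibitem{ES16} Eldan, R., and Shamir, O. The power of depth for feedforward
neural networks. In \emph{COLT} (2016).
\bibitem{GKKW02} Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. \emph{A
Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{HM07} Horowitz, J.~L., and Mammen, E. Rate-optimal estimation for a
general class of nonparametric regression models with unknown link functions.
\emph{Ann. Statist. 35} (2007), 2589--2619.
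\bibitem{KoKr17} Kohler, M., and Krzy\.zak, A. Nonparametric regression based on
hierarchical interaction models. \emph{IEEE Trans. Inform. Theory 63} (2017),
1620--1630.
\bibitem{KL21} Kohler, M., and Langer, S. On the rate of convergence of fully
connected deep neural network regression estimates. \emph{Ann. Statist. 49}
(2021), 2231--2249.
\bibitem{La21} Langer, S. Analysis of the rate of convergence of fully connected
deep neural network regression estimates with smooth activation function.
arXiv:2010.06168 (2020).
\bibitem{LRWW26} Li, J., Reichman, D., Williams, R., and Wu, T. New gate, weight
and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910 (2026).
\bibitem{LST21} Limaye, N., Srinivasan, S., and Tavenas, S. Superpolynomial lower
bounds against low-depth algebraic circuits. In \emph{FOCS} (2021).
\bibitem{LWWZ26} Liu, Y., Wang, Z., Wu, L., and Zhang, S. Smoothness adaptivity in
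constant-depth neural networks: Optimal rates via smooth activations.
arXiv:2602.19691 (2026).
\bibitem{NL26} Nagler, T., and Langer, S. Optimal neural network approximation of
smooth compositional functions on sets with low intrinsic dimension.
arXiv:2602.03539 (2026).
\bibitem{Ne64} Newman, D.~J. Rational approximation to $|x|$. \emph{Michigan Math.
J. 11} (1964), 11--14.
\bibitem{NW97} Nisan, N., and Wigderson, A. Lower bounds on arithmetic circuits
via partial derivatives. \emph{Comput. Complexity 6} (1997), 217--234.
\bibitem{Pi99} Pinkus, A. Approximation theory of the MLP model in neural
networks. \emph{Acta Numer. 8} (1999), 143--195.
\bibitem{RT18} Rolnick, D., and Tegmark, M. The power of deeper networks for
expressing natural functions. In \emph{ICLR} (2018).
\bibitem{Sa26} Safran, I. Every layer counts: An exponential $L_2$ depth hierarchy
for ReLU networks. arXiv:2608.23877 (2026).
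\bibitem{Sch20} Schmidt-Hieber, J. Nonparametric regression using deep neural
networks with ReLU activation function. \emph{Ann. Statist. 48} (2020),
1875--1897.
\bibitem{SRK94} Siu, K.-Y., Roychowdhury, V.~P., and Kailath, T. Rational
approximation techniques for analysis of neural networks. \emph{IEEE Trans.
Inform. Theory 40} (1994), 455--466.
\bibitem{Sto82} Stone, C.~J. Optimal global rates of convergence for nonparametric
regression. \emph{Ann. Statist. 10} (1982), 1040--1053.
\bibitem{Te16} Telgarsky, M. Benefits of depth in neural networks. In \emph{COLT}
(2016).
\bibitem{Tr13} Trefethen, L.~N. \emph{Approximation Theory and Approximation
Practice}. SIAM, 2013.
\bibitem{VRPS21} Vardi, G., Reichman, D., Pitassi, T., and Shamir, O. Size and
depth separation in approximating benign functions with neural networks. In
\emph{COLT} (2021).
\bibitem{VS20} Vardi, G., and Shamir, O. Neural networks with small weights and
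depth-separation barriers. In \emph{NeurIPS} (2020).
\bibitem{Yo87} Yomdin, Y. Volume growth and entropy. \emph{Israel J. Math. 57}
(1987), 285--300.
\end{thebibliography}

\end{document}
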